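# Most Retrievals May Be Wrong: Tight Chain-of-Thought Complexity for Directed Reachability under Faulty Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper decides directed reachability on $n$ vertices and $m$ edges with $3m+2$ chain-of-thought tokens, provided that every attention query returns its top-scoring token. We ask what the problem costs when attention sometimes returns a different token, or none. Repeating each query gives $O(m\log m)$ tokens. We remove the logarithm. A machine that retrieves one token per step, over an alphabet of size $O(n^2+m)$, never answers incorrectly and halts within $O(m+1+F)$ tokens under $F$ adversarial retrieval faults. If each retrieval fails with any fixed probability below one, $O(m+1)$ tokens suffice except with exponentially small probability. The exact construction is also output-sensitive: it uses at most $3e+2$ tokens when only $e$ edges are reachable from the source. We prove that this property cannot be kept. For $n\ge m$, $e\le m^{1-\delta}$, and alphabets of size polynomial in $m$, the complexity under random attention dropout is $\Theta(e\log e)$.

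## 1 Introduction

A chain of thought (CoT) serves as working memory only to the extent that attention can read it back. The bounded-attention prefix oracle (BAPO) model makes these reads explicit: each generated token may depend on a few tokens retrieved from the context (Schnabel et al., 2025). In its self-consistent form, cBAPO, directed reachability needs $\Omega(m)$ tokens (Tomlinson et al., 2026). Anonymous (2026) matches this bound with a threaded depth-first search (DFS) that retrieves one token per step. If $e$ distinct edges are reachable from the source, its length satisfies

$$T\le 3e+2\le 3m+2. \tag{1}$$

The construction assumes that retrieval is exact. The network trained in the same paper has retrieval accuracies between 97.95% and 99.39%, and its authors list retrieval errors among the matters their theorem leaves untreated. Even a small error rate is fatal on long inputs. If attention overlooks each token with probability $\epsilon$, threaded DFS accepts an $m$-edge directed path with probability at most $(1-\epsilon)^m$, because it has one opportunity to see each edge.

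Retrying until success does not repair this. A machine can check that a returned token matches its query. It cannot check, by looking at that token, that no better match exists. The standard remedy repeats each query $\Theta(\log m)$ times. We ask whether unreliable retrieval must cost this factor.

**Main result.** The two inequalities in (1) behave differently. At every fixed fault rate $0<\epsilon<1$,

$$T=\Theta(m+1)\ \text{ in the worst case},\qquad T=\Theta(e\log e)\ \text{ for output-sensitive search}. \tag{2}$$

The first bound is attained with zero error. The second holds for $e\le m^{1-\delta}$; Theorem 9 gives its quantifiers.

**Contributions.**

(i) Deterministic procedures group and sort in linear time using unreliable searches, at constant extra cost per error (Lemmas 3 and 4).

(ii) Reachability is decided in $O(m+1+F)$ tokens under $F$ adversarial faults, and in $O(m+1)$ expected tokens at any fixed fault rate. The answer is never wrong (Theorem 6).

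(iii) The same guarantees hold for shortest-path certificates and regular-path queries (Corollary 7).

(iv) Output-sensitive search needs $\Omega(e\log e)$ tokens under independent dropout, even with bounded error and any constant number of retrieved tokens per step. This is tight (Proposition 8 and Theorem 9).

## 2 Related Work and Provenance of the Question

### 2.1 CoT with exact retrieval

The reachability bounds of Amiri et al. (2025), Tomlinson et al. (2026), and Anonymous (2026) assume exact hard attention. Recent simulations of word RAMs read memory by retrieving the latest matching write (Li et al., 2026; Brösamle, 2026), so a stale match would silently change the computation. Apart from what repetition gives, we know of no earlier token bound for reachability under retrieval faults.

### 2.2 Noisy queries

Feige et al. (1994) showed that independently flipped query answers cost a logarithmic factor for parity and a constant factor for OR. The closest work to our lower bound is that of Gu et al. (2025), who prove that connectivity and $s$–$t$ connectivity need $\Omega(n^2\log n)$ noisy adjacency-matrix queries. Section 8 shares their strategy of taking a random tree-like graph and revealing everything except one edge that the noise has concealed.

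Their theorem does not apply here. A read by position can be verified, and one attention query can test many possible edges at once. Such batched tests are known to remove repetition costs for equality oracles (Harms & Riazanov, 2024). Theorem 6 shows that the worst-case logarithm does disappear in our model, so the output-sensitive lower bound must rule out both advantages.

### 2.3 Unreliable memory

Memory checkers detect incorrect reads (Blum et al., 1994), and resilient algorithms tolerate corrupted cells (Finocchi et al., 2009). In our setting stored tokens remain intact and the search for them fails. We borrow two ideas from parallel algorithms: recursion on an independent subset of a list (Cole & Vishkin, 1986), and the harmlessness of duplicate visits in breadth-first search (Leiserson & Schardl, 2010).

## 3 Model and Notation

### 3.1 Retrieval machines

An input $x\in\mathcal I_{n,m}$ consists of $m$ edge tokens from $[n]^2$, followed by vertices $s$ and $t$. Edge order is arbitrary, and loops and repetitions are allowed. The input alphabet $\Sigma$ has size $n^2+n$. Let $e(x)$ count the distinct edges whose tail is reachable from $s$.

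A *$b$-retrieval machine* over $\Gamma\supseteq\Sigma$ consists of two arbitrary functions $g,h$, which may depend on $(n,m)$. On a context $y_1\cdots y_N$, its *query* is $q=(y_N,N)$. Each position $i<N$ receives a score $g(q,y_i,i)\in[0,1]$. The pairs $(y_i,i)$ of positive score are ranked by decreasing score, with ties broken by position. Exact retrieval returns the set $G$ of the first $b$ pairs, or all of them if there are fewer. The machine appends $h(q,G)$. We count generated tokens through the answer, which is followed by HALT.

Every $(0,b)$-cBAPO-CoT gives such a machine when evaluated at the split before its last token. Conversely, a 1-retrieval machine is a $(0,1)$-cBAPO-CoT. Perturb its scores to remove ties, and at any split let the suffix side compare the returned prefix token with its own best candidate, as in Lemma 2 of Anonymous (2026). If the prefix token is wrong, this comparison still yields some pair $(y_i,i)$ or nothing. Our upper bounds therefore hold at every split.

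### 3.2 Faults

For $b=1$, a step has a *fault* if retrieval returns anything other than the exact result. The returned value may be any pair $(y_i,i)$ in the context, or nothing. The machine is not told that a fault occurred. We use three regimes.

- *Adversarial faults* occur at arbitrary steps. Their number is $F$.
- Under *$\epsilon$-noise*, each step has a fault with probability at most $\epsilon$, conditional on the past. An adversary chooses the wrong result.
- Under *$\epsilon$-dropout*, each position is hidden with probability $\epsilon$, independently across positions and steps. Retrieval returns the first $b$ visible pairs in the ranking.

For $b=1$, dropout is a special case of noise. We prove upper bounds for the first two regimes and the lower bound for the third.

## 4 A Simulation Lemma for Append-Only Programs

We first separate the retrievals that can be verified from those that cannot.

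**Definition 1.** A *log program* is a finite program with constantly many registers, each holding an integer word. Every executed instruction appends a *record* containing the new register values. Records have increasing, not necessarily consecutive, addresses. An instruction may:

- apply any fixed function to two registers, branch, or answer;
- load the input token at a given position, or a register of the record at a given address;
- attach a word, called a *tag*, to the current record and obtain that record's address;
- perform one of the following searches.

| Search | Candidates | Right result |
|---|---|---|
| $\mathrm{Last}(\tau)$ | addresses of records tagged $\tau$ | greatest |
| $\mathrm{Next}(\tau)$ | existing tags greater than $\tau$ | least |
| $\mathrm{Prev}(\tau)$ | existing tags less than $\tau$ | greatest |
| $\mathrm{Edge}(\tau)$ | input edges lexicographically below $\tau$ | greatest |

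The right result is $\perp$ when there is no candidate. In a *legal run*, each search returns an arbitrary candidate or $\perp$, and all other instructions are exact. An *error* is a search whose result is not right. We write $E$ for the number of errors.

**Lemma 2.** *Fix a log program and an integer $\Phi$. Suppose $W\ge\Phi+m+n^2$ bounds the words in its legal runs with addresses at most $\Phi$. There is a 1-retrieval machine with $|\Gamma|=O(W)$ whose output is divided into epochs of $\Phi$ frames, each of $c$ tokens, with the following properties. The constant $c$ depends only on the number of registers.*

*(a) Each epoch executes an initial segment of a legal run, at most one instruction per frame. The machine answers only when that run does. Errors occur only in frames containing a fault.*

*(b) A fault-free frame executes an instruction whenever the preceding frame in its epoch was fault-free, executed an instruction, or began the epoch.*

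*Proof.* The length $N$ determines the current epoch, frame, and offset. A record is stored at fixed offsets of a frame, and its address is the frame number. A token holds one word and constantly many control bits.

To *fetch* a position, give only that position a positive score. The last token needs no fetch, since it is part of the query. The machine detects a failed fetch because it sees the returned position.

Each frame ends in $\mathrm{Done}(\tau)$, $\mathrm{Resume}(a)$, or $\mathrm{Lost}(f)$, where $\tau$ may be blank. The first frame of an epoch writes the initial registers and a blank Done token, ignoring all retrievals.

A frame $f$ following Done or Resume is a *work frame*. It proceeds as follows.

1. Emit the current record's address. This is $f-1$ after Done and $a$ after $\mathrm{Resume}(a)$.
2. Copy each old register to a fixed offset in two steps: fetch the address just written, then fetch the register at that address. Copy the program counter in the same way and retain it in the control bits.
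3. Fetch and emit the instruction's first operand. With this token as the query, fetch the second operand, fetch the addressed token, or perform the search. Emit the result. For an answer instruction, emit the answer and halt.
4. Write the new registers and counter, using at most one fetch each. Fetch the tag, if any, and emit $\mathrm{Done}(\tau)$.

A search gives positive scores to its candidates, ordered so that the right one is first. These are input edges or Done tokens of the current epoch. A returned token of score zero is treated as $\perp$. Thus every search result is legal, and an exact retrieval gives the right result.

If a fetch fails, the machine fills the rest of the frame with $\mathrm{Lost}(f)$. The frame then has no Done token and contributes no record. A frame following $\mathrm{Lost}(f)$ fetches the last token of frame $f-1$, which determines the current record's address $a$. It ends in $\mathrm{Resume}(a)$ if this fetch succeeds and in $\mathrm{Lost}(f)$ otherwise.

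Records are therefore created only from correctly fetched data, which proves (a). Each kind of preceding frame listed in (b) ends in Done or Resume, and a fault-free work frame completes its instruction. This proves (b). □

Log programs support three structures that we use without further comment.

*Lists.* A list cell is a record containing a value and the address of the next cell. Traversal, reversal, filtering, and merging take linear time and use no searches. Lists also give recursion stacks, and two lists give a queue with constant amortized cost.

*Marks.* To mark an object, write a tag naming it. To test the mark, call Last. A positive test is always true, and a false negative is an error.

*Tables.* An entry is written once, under its own tag. To read an entry known to exist, repeat Last until it returns an address. The value read is correct, and each failed attempt is an error.

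Different uses of tags occupy disjoint ranges.

## 5 Grouping and Sorting with Unreliable Searches

The usual way to build adjacency lists links each edge to the latest earlier edge with the same tail. One wrong link can then detach almost a whole list. We treat each detached piece as a single item, so that the number of items needing repair is at most the number of errors.

**Lemma 3.** *Given a list of $k$ items with keys in $[U]$, a log program returns, for each key, the list of items with that key. It is correct in every legal run and uses $O(k+U+E)$ instructions. Its tags lie in a range of size $O(U+\Phi)$ when addresses are at most $\Phi$.*

*Proof.* If $U=1$, return the input. Otherwise form a new list of *nodes*, consisting of the items followed by one sentinel for each key. Identify a node with the address of its cell.

Traverse this list forwards. At a node $i$ with key $u$, search for the latest record tagged $(\text{forward},j,u)$, where $j$ is the recursion depth. Store the node named in the returned record, or $\perp$, in the table entry $\mathrm{left}(i)$. Then write a record with that tag naming $i$. A backward traversal defines $\mathrm{right}(i)$ in the same way. Regardless of errors, a defined $\mathrm{left}(i)$ is an earlier node with the same key, and a defined $\mathrm{right}(i)$ is a later one.

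Join $i$ to $i'$ exactly when

$$\mathrm{right}(i)=i'\quad\text{and}\quad \mathrm{left}(i')=i. \tag{3}$$

Each node is joined at most once on each side. The nodes thus split into disjoint paths, each having a single key. List the paths by starting from every node that is not joined on its left. This takes $O(k+U)$ table reads.

Call a path *stray* if it contains no sentinel. Regard a stray path with key $u$ as one item with key $\lceil u/2\rceil$, and group these items recursively over $[\lceil U/2\rceil]$. Split each returned list by the parity of $u$. For each $u$, output the items on its sentinel path and its stray paths. Induction on $U$ proves correctness.

Let $k_j,U_j,E_j$ be the numbers of items, keys, and errors at depth $j$. Exactly $k_j$ pairs of nodes are consecutive among the nodes of their key. Such a pair satisfies (3) if its two searches are right, and each search concerns at most one such pair. Hence there are at most

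$$(k_j+U_j)-(k_j-E_j)=U_j+E_j$$

paths. Exactly $U_j$ contain a sentinel, so $k_{j+1}\le E_j$. Depth $j$ costs $O(k_j+U_j+E_j)$ instructions, and $\sum_jU_j=O(U)$. Summation proves the time bound. Each tag names an address or a pair $(j,u)$, which gives the bound on tags. □

When $m<n$, we cannot afford a sentinel for every vertex name. The next lemma lets us rename the vertices that occur.

**Lemma 4.** *Given a list $X$ of $k$ names from $[n]$, a log program returns its distinct entries in increasing order. It is correct in every legal run and uses $O(k+1+E)$ instructions. Its tags lie in a range of size $O(\Phi n)$.*

*Proof.* Sort directly if $k\le3$. Otherwise take a fresh call number $\kappa$, and make all marks local to this call. Write the tag $(\text{member},\kappa,v)$ for each $v\in X$. Order tags lexicographically, so that Prev and Next search for the two neighbors of a name in $X$. Discard any result outside this call's member tags. Then proceed as follows.

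1. Scan $X$. If an entry $v$ is not found to be marked *covered*, add it to a list $R$ and search for its two neighbors. Mark $v$ and the returned names as covered.
2. Sort $R$ recursively.
3. Search again for both neighbors of each name in the sorted list. Keep a returned name only if it lies in the adjoining gap of that list. Each gap, including the two outer gaps, receives at most two names. Insert them in order, without duplicates, to obtain an increasing list $Y$. Mark its entries *placed*.
4. Scan $X$. If an entry is not found to be placed, add it to a list $Z$ and mark it placed.
5. Sort $Z$ recursively and merge it with $Y$, removing duplicates.

Every name in $Y$ or $Z$ belongs to $X$. Positive mark tests are true, so step 4 ensures that every name of $X$ belongs to $Y$ or $Z$. The output is therefore correct whenever the recursion terminates.

Let $E_\kappa$ count this call's errors, excluding its recursive calls. An entry of $R$ is *clean* if its three searches in step 1 were right. Two clean entries cannot be equal or adjacent among the distinct names of $X$: the earlier would have covered the later. Thus

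$$|R|\le\lceil k/2\rceil+E_\kappa\le\tfrac35k+E_\kappa.$$

A name absent from $R$ was returned by some neighbor search in step 1. If that search and the corresponding search in step 3 are both right, the name enters $Y$. Each name missing from $Y$ can therefore be charged to an erroneous search in step 1 that returned it, or to one in step 3 that should have returned it. Different names receive different charges. Each entry of $Z$ is the first occurrence of a missing name or results from an error in step 4. Hence $|Z|\le E_\kappa$.

Let $S$ be the total input length of the calls begun up to any moment. The two bounds give $S\le k+\frac35S+2E$, so $S=O(k+E)$. Each call has at most two children and performs linear work of its own. This proves termination and the time bound. Each tag consists of a kind, a call number, and a name. □

## 6 Fault-Tolerant Search and Its Correctness

**Algorithm 1: The log program for reachability**

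1. Load the edges, $s$, and $t$ by position.
2. If $m<n$, sort the $2m+2$ vertex occurrences by Lemma 4. Store their ranks in a table and replace every name by its rank.
3. Group the edges by tail using Lemma 3. Store each vertex's list, including each empty list, in a table.
4. Put $s$ in a queue. While the queue is nonempty, remove its first entry $v$ and answer YES if $v=t$. Otherwise traverse the edge list of $v$, stopping at the first cell found to be marked. Mark each cell passed and enqueue the head of its edge.
5. Answer NO.

The marks in step 4 are placed on list cells. If only vertices were marked, one missed mark could cause a whole adjacency list to be traversed again.

**Lemma 5.** *There is an absolute integer constant $C_0$ such that every legal run of Algorithm 1 with $E$ errors answers correctly within $C_0(m+1+E)$ instructions.*

*Proof.* After step 2, names lie in $[U]$ for some $U\le2m+2$. By Lemmas 3 and 4, steps 1–3 build the correct adjacency lists in $O(m+1+E)$ instructions.

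Only reachable vertices enter the queue. When a vertex is first removed, none of its cells is marked. Since tests have no false positives, all its out-neighbors are enqueued. Thus, if the queue empties, every reachable vertex has been removed and compared with $t$.

Passing a cell either marks it for the first time or follows an error. There are consequently at most $1+m+E$ queue entries, and step 4 has the claimed cost. □

## 7 Linear Token Complexity

**Theorem 6.** *For every $\epsilon<1$ there is a constant $C$ such that, for all $n,m$, some 1-retrieval machine with $|\Gamma|\le C(n^2+m)$ has the following properties on every $x\in\mathcal I_{n,m}$.*

*(a) It never emits an incorrect answer, whatever the retrievals return.*

*(b) Under $F$ adversarial faults, it answers within $C(m+1+F)$ tokens.*

*(c) Under $\epsilon$-noise, for every integer $j\ge1$, it answers within $jC(m+1)$ tokens with probability at least $1-2^{-j(m+1)}$.*

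*Proof.* Put $M=m+1$. Replace each search of Algorithm 1 by a loop that repeats it $\rho$ times and keeps the best candidate. The resulting *amplified search* is legal, and it errs only if all $\rho$ repetitions err. The number of registers does not depend on $\rho$, so neither does the frame length $c$ in Lemma 2. Set $p=(1-\epsilon)^c$ and choose $\rho$ with

$$(1-p)^\rho\le\frac1{24C_0}.$$

Suppose at most $M$ of the first $2C_0M$ original instructions are erroneous amplified searches. Then the program answers within those instructions: otherwise, continuing without errors would contradict Lemma 5. Including repetitions, it uses at most $S=O(\rho M)$ instructions.

Apply Lemma 2 with $\Phi=C_1M$, for a sufficiently large constant $C_1$ depending on $\epsilon$. Words have size $O(n^2+\Phi)$, apart from the $O(\Phi n)$ sorting tags. These are used only when $m<n$. Hence $|\Gamma|=O_\epsilon(n^2+m)$. Part (a) follows from Lemmas 2(a) and 5.

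An epoch with at most $M$ faults has at most $M$ errors. By Lemma 2(b), it answers or executes at least $\Phi-1-2M\ge S$ instructions. Every epoch that ends without an answer therefore contains more than $M$ faults. At most $1+F/M$ epochs are used, which proves (b).

Under $\epsilon$-noise, each frame is fault-free with conditional probability at least $p$. By Lemma 2, each repetition of a search is right with at least that probability, conditional on the past when the previous instruction finished. The probability of at least $M$ erroneous amplified searches among the first $2C_0M$ original instructions is thus at most

$$\binom{2C_0M}{M}(24C_0)^{-M}\le4^{-M}.$$

Divide the epoch into consecutive pairs of frames. Each pair is fault-free with conditional probability at least $p^2$, in which case it executes an instruction. For large enough $C_1$, a Chernoff bound shows that fewer than $S$ pairs are fault-free with probability at most $4^{-M}$. Conditional on all earlier epochs, an epoch therefore fails to answer with probability at most $2\cdot4^{-M}\le2^{-M}$. This proves (c). □

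The alphabet has size $\Theta(|\Sigma|)$ whenever $m=O(n^2)$, which includes every edge list without repetitions. Both terms in (b) are necessary. Exact retrieval already requires $\Omega(m)$ tokens in the worst case over $n$ (Tomlinson et al., 2026, Theorem 4.3). If the first $F$ retrievals return nothing, the machine has seen only $t$ and cannot yet answer for $n\ge2$.

**Corollary 7.** *The guarantees of Theorem 6 also hold for leaving a shortest $s$–$t$ path in the CoT as a linked list, and for deciding whether some $s$–$t$ walk in an edge-labeled graph is accepted by a fixed deterministic finite automaton.*

*Proof.* Store with each queue entry the address of the entry that produced it. Entries leave the queue in order of depth, and a vertex's first entry enqueues all its out-neighbors. By induction, that entry's depth is the vertex's distance from $s$. The addresses leading back from the first entry for $t$ give a shortest path.

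For an automaton with state set $Q$, step 1 writes the $|Q|m$ edges of the product graph. It adds an edge to a new target from $(t,r)$ for each accepting state $r$. Run the remaining steps from $s$ paired with the start state. □

## 8 Output-Sensitive Search Costs a Logarithm

Algorithm 1 reads the whole input. When few edges are reachable, repetition is cheaper.

**Proposition 8.** *For $e\ge2$, a 1-retrieval machine with $|\Gamma|=O_\epsilon(n^2+m+e\log e)$ answers correctly within $O_\epsilon(e\log e)$ tokens, with probability at least $2/3$ under $\epsilon$-noise, on every input with $e(x)\le e$.*

*Proof.* Search from $s$, marking visited vertices and enumerating their out-edges with Edge. This is the predecessor iterator of Anonymous (2026). Without errors it takes $O(e)$ instructions. Repeat each search $O_\epsilon(\log e)$ times. As in the proof of Theorem 6, a union bound shows that all these amplified searches are right with probability at least $5/6$. An epoch of $O_\epsilon(e\log e)$ frames has enough fault-free pairs to complete them with probability at least $5/6$. □

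**Theorem 9.** *Fix $\epsilon,\delta\in(0,1)$ and integers $A,b\ge1$. Let $n\ge m$, and let $e\le m^{1-\delta}$ be sufficiently large. Suppose a $b$-retrieval machine with $|\Gamma|\le m^A$ answers correctly within $T$ tokens, with probability at least $2/3$ under $\epsilon$-dropout, on every $x\in\mathcal I_{n,m}$ with $e(x)\le e$. Then*

$$T=\Omega_{\epsilon,\delta,A,b}(e\log e).$$

We construct inputs whose answer depends on a long sequence of edges. Each such edge has $\Theta(e)$ possible tails, and one query effectively tests only constantly many of them. Dropout is likely to hide some edge of the sequence on its first $\Omega(\log e)$ tests.

Throughout, $o(1)$ refers to $e\to\infty$. Set

$$r=\lfloor e^{\delta/4}\rfloor,\qquad k=r\Big\lfloor\frac e{2r}\Big\rfloor,\qquad B=\Big\lfloor\frac m{5r}\Big\rfloor,\qquad \lambda=\lceil\ln^2m\rceil,$$

$$D=\frac{2(A+3)}\delta,\qquad K=\Big\lfloor\frac{\ln r}{8\ln(1/\epsilon)}\Big\rfloor,\qquad T_0=\Big\lfloor\frac{kK}{10D}\Big\rfloor.$$

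Then $T_0=\Theta(e\log e)$ and $e/B=O(m^{-3\delta/4})$. For large $e$ it follows that

$$T_0\le m,\qquad 4\lambda k/B\le m^{-\delta/2},\qquad \lambda T_0/B=o(1). \tag{4}$$

We show that $T_0$ tokens do not suffice.

### 8.1 Decoys limit each query

Choose a pool $P$ of $\lceil m/2\rceil$ vertices. Outside it, choose $s$, a padding vertex, and *hubs* $w_1,\dots,w_r$. Set $t=w_1$. Give hub $j$ its own block $I_j$ of $B$ input positions. Each position $i\in I_j$ initially holds a *decoy* $(d_i,w_j)$ with $d_i\in P$. We will also choose a set $V\subseteq P$ of $k$ *members*, none of which is the tail of a decoy.

Identify $(v,i)\in P\times I_j$ with the token $(v,w_j)$ at position $i$. Each query $q$ ranks all such pairs of positive score; break any remaining ties by $v$. Let $H_{q,j}$ contain the first $2\lambda|P|$ pairs, or all of them if there are fewer. Call it *full* if it has $2\lambda|P|$ elements.

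**Lemma 10.** *The decoys and members can be chosen so that, for every hub $j$ and every query $q$ possible in the first $T_0$ steps:*

*(a) if $H_{q,j}$ is full, it contains at least $\lambda$ decoys;*

*(b) a uniform element of $V\times I_j$ lies in $H_{q,j}$ with probability at most $D/k$.*

*Proof.* There are at most $|\Gamma|T_0r\le m^{A+2}$ choices of $(q,j)$.

Choose the $d_i$ independently and uniformly from $P$. The number of decoys in a full $H_{q,j}$ is a sum of independent indicators with mean $2\lambda$. It is less than $\lambda$ with probability at most $\exp(-\lambda/4)$. By a union bound, some choice satisfies (a). Fix it.

At least $|P|-m/5\ge|P|/2$ vertices of $P$ remain unused. Choose $V$ uniformly among their $k$-subsets. For fixed $(q,j)$, put

$$\mu(v)=\frac{|\{i:(v,i)\in H_{q,j}\}|}{B}\in[0,1].$$

Since $\sum_{v\in P}\mu(v)\le2\lambda|P|/B$, the mean of $\sum_{v\in V}\mu(v)$ is at most $4\lambda k/B\le m^{-\delta/2}$. Exponential moments for sampling without replacement are at most those for sampling with replacement (Hoeffding, 1963, Theorem 4). The Chernoff bound therefore gives

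$$\Pr\Big[\sum_{v\in V}\mu(v)\ge D\Big]\le\Big(\frac{3m^{-\delta/2}}D\Big)^D\le m^{-A-3}.$$

A second union bound yields a set $V$ for which every such sum is below $D$. The probability in (b) is this sum divided by $k$. □

### 8.2 The hard distribution

Fix these choices. Partition $V$ into equal parts $V_1,\dots,V_r$, and include the edges $(w_j,v)$ for $v\in V_j$ at fixed positions outside the blocks. Then treat the hubs independently.

- With probability $\theta=r^{-1/4}$, hub $j$ is *terminal*. A fair coin decides whether to include $(s,w_j)$, at a position reserved for that edge.
- Otherwise hub $j$ receives a *bridge*. Choose $(v_j,i_j)$ uniformly from $V\times I_j$, and overwrite the decoy at $i_j$ with $(v_j,w_j)$.

Fill unused positions with loops at the padding vertex. Tails of decoys have no incoming edges, so $e(x)\le k+r\le e$.

The *chain* starts at hub 1 and moves from a nonterminal hub $j$ to the hub whose part contains $v_j$. The answer is YES exactly when the chain reaches a terminal hub having an edge from $s$.

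Realize dropout as follows. Give each context position an infinite sequence of independent coins, each saying "hidden" with probability $\epsilon$. Give each hub another such sequence, which its bridge uses in place of the sequence of its position. A retrieval *inspects* positive-score positions in rank order, consuming the next coin of each, until it finds $b$ visible tokens or exhausts the ranking. This produces the dropout distribution.

A nonterminal hub is *stubborn* if its first $K$ coins all say "hidden." Given that a hub is nonterminal, this has probability $\epsilon^K\ge r^{-1/8}$. Let $J$ be the first stubborn hub on the chain. Let $\Xi$ consist of $J$ and all random choices, including all coins, except $(v_J,i_J)$. If $J$ does not exist, let $\Xi$ contain everything. The event $J=j$ does not depend on $(v_j,i_j)$. Conditional on $\Xi$, the omitted bridge is therefore uniform on $V\times I_J$.

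**Lemma 11.** *The hub $J$ exists with probability $1-o(1)$. Any function of $\Xi$ equals the correct answer with probability at most $1/2+o(1)$.*

*Proof.* Reveal the chain one hub at a time. On reaching $J$, draw two independent bridges for it and follow both continuations. Each newly revealed bridge leads to a uniform hub. Until a hub repeats, each hub reached is independently terminal with probability $\theta$ and stubborn with probability at least $(1-\theta)r^{-1/8}$.

Compare this process with one that always draws a fresh hub. In that process, a terminal hub precedes the first stubborn hub with probability $O(r^{-1/8})$. The initial stretch and the two continuations each exceed $r^{1/3}$ hubs with probability at most $(1-\theta)^{\lfloor r^{1/3}\rfloor}=o(1)$. The two processes agree for their first $3r^{1/3}$ draws except with probability $O(r^{-1/3})$, the probability of a repeated hub.

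Thus, with probability $1-o(1)$, $J$ exists and the continuations end at different terminal hubs. Those hubs have independent fair coins, so the two answers differ with probability at least $1/2-o(1)$. For $\pi=\Pr[\text{YES}\mid\Xi]$, this says that $\mathbb E[2\pi(1-\pi)]\ge1/2-o(1)$, or equivalently $\mathbb E(2\pi-1)^2=o(1)$. The best guess from $\Xi$ succeeds with probability $\frac12+\frac12\mathbb E|2\pi-1|=\frac12+o(1)$. □

### 8.3 The stubborn bridge is not seen

Let $x^{(j)}$ be the input with the bridge of hub $j$, if any, replaced by the original decoy. The *reference run* is the run on $x^{(J)}$ with the same coins. It is determined by $\Xi$.

**Lemma 12.** *With probability at least $9/10-o(1)$, the actual and reference runs agree for $T_0$ steps.*

*Proof.* For each fixed $j$, the run on $x^{(j)}$ is an ordinary dropout run. A step inspects at least $\lambda$ positions only if fewer than $b$ of its first $\lambda-1$ coins say "visible." This has probability at most $\lambda^b\epsilon^{\lambda-b}$. Take a union bound over hubs and steps. With probability $1-o(1)$, $J$ exists and each of the first $T_0$ reference steps inspects fewer than $\lambda$ positions. Fix such a value of $\Xi$.

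Say that a reference step *reaches* a positive-score pair in $P\times I_J$ if the pair ranks before the $b$th returned token, or if fewer than $b$ tokens are returned. Every pair reached by a step with query $q$ lies in $H_{q,J}$. This is immediate if $H_{q,J}$ is not full. If it is full, it contains $\lambda$ decoys, all present in $x^{(J)}$. The retrieval stops before inspecting one of them, and every reached pair precedes that decoy.

By Lemma 10(b), the omitted bridge is reached in at most $DT_0/k$ steps in expectation. It is reached more than $K$ times with probability at most $DT_0/(kK)\le1/10$. Its position $i_J$ is inspected by the reference run with probability at most $\lambda T_0/B=o(1)$, by (4).

Suppose neither event occurs. We claim by induction that the two runs generate the same tokens and consume the same coins, except from the sequence of hub $J$. At the next step their queries agree, and their contexts differ only at $i_J$. The reference run does not inspect that position. The actual run inspects it only if the reference step reaches the bridge. This happens at most $K$ times, and the bridge is hidden each time because $J$ is stubborn. The two retrievals therefore return the same tokens. □

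*Proof of Theorem 9.* The reference run's answer, if any, is a function of $\Xi$. By Lemmas 11 and 12, the actual run answers correctly within $T_0$ tokens with probability at most

$$\tfrac12+\tfrac1{10}+o(1)<\tfrac23.$$

Some input in the distribution has success probability below $2/3$. Hence $T>T_0$. □

The proof also covers machines that sample their next token: include their sampling randomness in $\Xi$.

**Corollary 13.** *No general transformation makes exact $T$-token 1-retrieval machines tolerate constant-rate dropout in $o(T\log T)$ tokens while keeping constant retrieval bandwidth and an alphabet polynomial in the input length.*

*Proof.* Take $n=m$ and $e=\lfloor\sqrt m\rfloor$. Apply the transformation to threaded DFS, made to answer by step $3e+2$. By (1), the result would contradict Theorem 9. □

## 9 Discussion

### 9.1 Why the two bounds differ

A machine with $\Theta(m)$ tokens can read every edge by position, and these reads can be verified. It then knows which objects its searches must account for. An omission leaves an identifiable stray path or unplaced name, which Lemmas 3 and 4 repair at constant amortized cost. A machine with far fewer tokens has no complete inventory. It must rely on reports that no further edge exists, and Theorem 9 shows that confirming those reports costs a logarithmic factor.

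### 9.2 Limitations

Faults affect which token is retrieved. Stored tokens, their positions, and the transition function remain exact, and we do not treat corrupted outputs. The constants in Theorem 6 are large and grow as $\epsilon\to1$. We make no claim that training finds the construction.

The lower bound concerns zero prefix bandwidth, the setting of (1). It is tight for $e\le m^{1-\delta}$. When $e=m^{1-o(1)}$ but $e=o(m)$, we do not know whether the upper bound $O(\min\{m,e\log e\})$ is optimal.

## References

Alireza Amiri, Xinting Huang, Mark Rofin, and Michael Hahn. Lower bounds for chain-of-thought reasoning in hard-attention transformers. In *International Conference on Machine Learning*, 2025. arXiv:2502.02393.

Anonymous. One retrieved token per step is enough: Tight linear chain-of-thought complexity for directed reachability. Under double-blind review, 2026.

Manuel Blum, William Evans, Peter Gemmell, Sampath Kannan, and Moni Naor. Checking the correctness of memories. *Algorithmica*, 12:225–244, 1994.

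Moritz Brösamle. Latest exact match attention. arXiv:2609.25802, 2026.

Richard Cole and Uzi Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control*, 70(1):32–53, 1986.

Uriel Feige, Prabhakar Raghavan, David Peleg, and Eli Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5):1001–1018, 1994.

Irene Finocchi, Fabrizio Grandoni, and Giuseppe F. Italiano. Optimal resilient sorting and searching in the presence of memory faults. *Theoretical Computer Science*, 410(44):4457–4470, 2009.

Yuzhou Gu, Xin Li, and Yinzhan Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632, 2025.

Nathaniel Harms and Artur Riazanov. Better boosting of communication oracles, or not. In *Foundations of Software Technology and Theoretical Computer Science*, 2024.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

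Charles E. Leiserson and Tao B. Schardl. A work-efficient parallel breadth-first search algorithm (or how to cope with the nondeterminism of reducers). In *ACM Symposium on Parallelism in Algorithms and Architectures*, 2010.

Yanhong Li, Anej Svete, Ashish Sabharwal, and William Merrill. Efficiently representing algorithms with chain-of-thought transformers. arXiv:2606.19697, 2026.

Tobias Schnabel, Kiran Tomlinson, Adith Swaminathan, and Jennifer Neville. Lost in transmission: When and why LLMs fail to reason globally. In *Advances in Neural Information Processing Systems*, 2025. arXiv:2505.08140.

Kiran Tomlinson, Tobias Schnabel, Adith Swaminathan, and Jennifer Neville. Reasoning about reasoning: BAPO bounds on chain-of-thought token complexity in LLMs. In *International Conference on Machine Learning*, 2026. arXiv:2602.02909.
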